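# How Many Sinusoids Are Needed to Excite a Polynomial Basis of High Degree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many frequencies a multisine state in $\mathbb R^n$ must contain so that the time derivatives of all monomials of degrees $1,\dots,D$ satisfy the Persistent Excitation (PE) condition. With $L=\log_2(2+2D/n)$, no choice of frequencies and amplitudes succeeds with fewer than $n-n/L$ sinusoids. Conversely, $n-\lfloor n/(L+\log_2L+7)\rfloor$ sinusoids suffice for almost all frequencies, even if they enter through the single input of a stable controllable linear system, with arbitrary nonzero amplitudes. Up to rounding, the possible saving over $n$ sinusoids is therefore $(1+o(1))\,n/\log_2(D/n)$ as $D/n\to\infty$. It disappears exactly at $D=2^{n-1}$. We also prove a weaker sufficient condition that holds for every frequency vector without resonances of order at most $2D$.

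**Index Terms.** Adaptive Dynamic Programming, Multisine Signals, Persistent Excitation.

## I. Introduction

Parameter convergence in adaptive control and in Adaptive Dynamic Programming (ADP) rests on Persistent Excitation (PE) [1], [2]. For *linear* regressors, PE is decided by counting. The state of a stable controllable single-input system of order $n$ is PE exactly when the input has at least $n$ spectral lines, which takes $\lceil n/2\rceil$ sinusoids [1], [3]. ADP, however, commonly uses *polynomial* regressors, whose frequencies mix and may cancel.

Karg, Köpf, Braun and Hohmann [4] address this with a multisine state that has $m$ frequency variables. They compute a set of frequency vectors for which PE is guaranteed and realize the state by flatness-based feed-forward control. If the set is empty, they suggest adding frequency variables [4, Remark 1], but they do not determine how many are needed. Their conditions reserve for each basis function a spectral component shared with no other. This is impossible once the basis contains both $x_1$ and $x_1^3$.

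Other work treats given reference signals for strict-feedback systems [5], or probing signals for Volterra models [6], [7]. Lissajous curves, which have one sinusoid per coordinate, are used for polynomial approximation in [8], and the degrees of the associated varieties are computed in [9]. By Kronecker's theorem, such a curve with $n$ rationally independent frequencies is dense in a box, so it excites every degree. This leaves the range between $n/2$ and $n$, and we know of no result that locates the required number within it for high degrees.

The main contribution of this paper is a lower bound on $m$, which limits every possible refinement of the conditions in [4], together with an asymptotically matching construction. The construction needs only one input.

The lower bound is a dimension count, similar to the one in [8, Lemma 2]. The construction splits sets of monomials, in the spirit of the diagram cutting method [10], and arranges the splits according to a Golomb code [11]. The condition for all nonresonant frequencies intersects translates of a hypersurface, an idea from the theory of zero estimates [12].

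Section II states the problem and Section III derives the bounds. Section IV transfers them to dynamical systems. Section V evaluates them in examples, and Section VI concludes the paper.

## II. Problem Definition

**Definition 1** (cf. [1]). A bounded, piecewise continuous signal $\sigma:\mathbb R_{\ge0}\to\mathbb R^h$ is PE if there are $\gamma,T>0$ such that
$$\int_t^{t+T}\sigma\sigma^\top\,\mathrm d\tau\succeq\gamma I\qquad\text{for all }t\ge0 .$$

If a value function is represented as $\theta^\top\phi(x)$, gradient-based policy evaluation has the error dynamics $\dot{\tilde\theta}=-\eta_0\sigma\sigma^\top\tilde\theta$, where $\eta_0>0$ and
$$\sigma(t)=\frac{\mathrm d}{\mathrm dt}\phi(x(t)).\tag{1}$$
These dynamics are exponentially stable exactly when $\sigma$ is PE [1], [2], [4].

**Assumption 1.** The vector $\phi$ consists of all $h=\binom{n+D}{n}-1$ monomials in $x_1,\dots,x_n$ of degrees $1,\dots,D$.

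**Assumption 2** (cf. [4, Assumption 2]). The state is
$$x(t)=\sum_{j=1}^m\big(g_j\sin(\omega_jt)+\bar g_j\cos(\omega_jt)\big),\qquad g_j,\bar g_j\in\mathbb R^n,\quad\omega\in\mathbb R^m .$$

A plant with one input cannot follow every such trajectory. In controllable canonical form, it is restricted to the following special case.

**Assumption 3.** The state is $x=\xi:=[\,y\ \ \dot y\ \cdots\ y^{(n-1)}]^\top$, where
$$y(t)=\sum_{j=1}^m a_j\cos(\omega_jt+\varphi_j),\qquad a_j\ne0 .$$

**Problem 1.** Under Assumption 1, find the least $m$ for which some trajectory makes (1) PE. Denote this number by $m_{\rm f}(n,D)$ for the free trajectories of Assumption 2, and by $m_{\rm s}(n,D)$ for the single-input trajectories of Assumption 3.

Clearly $m_{\rm f}\le m_{\rm s}$.

## III. Conditions on the Number of Frequencies

Assumption 1 holds throughout, and $r=n-m$ denotes the number of saved frequencies. A *relation* of a trajectory $x$ is a nonzero complex polynomial $p$ with $p(x(t))\equiv0$.

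**Lemma 1.** Under Assumption 2, $\sigma$ is PE if and only if $x$ has no relation of degree at most $D$.

*Proof.* The matrix $\sigma\sigma^\top$ is a constant $M\succeq0$ plus finitely many sinusoids. Its integral over $[t,t+T]$ is $TM+O(1)$, uniformly in $t$ and $T$. Hence $M\succ0$ implies PE.

For real $q\neq0$, the number $q^\top Mq$ is the mean square of the multisine $q^\top\sigma$. It vanishes exactly when $q^\top\sigma\equiv0$, which rules out PE. Thus PE fails exactly when some $q^\top\phi(x(t))$ is constant, that is, when a real relation of degree at most $D$ exists. The real or the imaginary part of a complex relation is a real one. ∎

We use three standard facts about an irreducible affine variety $\mathcal Y\subseteq\mathbb C^N$ [13].

- **(B1)** If a polynomial of degree at most $D$ does not vanish identically on $\mathcal Y$, its zero set meets $\mathcal Y$ in components of dimension $\dim\mathcal Y-1$, whose degrees sum to at most $D\deg\mathcal Y$.
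- **(B2)** The closure of a linear image of $\mathcal Y$ has degree at most $\deg\mathcal Y$.
- **(B3)** If $\mathcal Y\ne\mathbb C^N$, a nonzero polynomial of degree at most $\deg\mathcal Y$ vanishes on $\mathcal Y$.

**Proposition 1** (Necessary Conditions). Let Assumption 2 hold with $m<n$. If $\sigma$ is PE, then
$$(2+2D/n)^{r}\le2^n\qquad\text{and}\qquad D<2^m.\tag{2}$$

*Proof.* If $\deg p\le D$, then $p(x(t))$ is a linear combination of the functions $e^{\mathrm ik^\top\omega t}$ with $k\in\mathbb Z^m$ and $\|k\|_1\le D$. There are at most $2^m\binom{D+m}{m}$ such $k$. By Lemma 1, the map $p\mapsto p(x(\cdot))$ is injective, so
$$2^m\ge\binom{D+n}{n}\Big/\binom{D+m}{m}=\prod_{i=m+1}^n\Big(1+\frac Di\Big)\ge\Big(1+\frac Dn\Big)^r .$$
Multiplication by $2^r$ gives the first inequality.

The trajectory lies in a linear image of the product of $m$ complex circles. This product is irreducible, has dimension $m<n$, and has degree at most $2^m$ by (B1). Facts (B2) and (B3) give a relation of degree at most $2^m$, so $D<2^m$. ∎

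For the sufficient conditions, we first replace the trajectory by a union of $2^m$ subspaces.

**Definition 2.** Let $v(s)=[\,1\ \ s\ \cdots\ s^{n-1}]^\top$ and
$$\Omega_D=\{\omega\in\mathbb R^m:\ k^\top\omega\ne0\text{ for all }k\in\mathbb Z^m\text{ with }0<\|k\|_1\le2D\},$$
$$\mathcal V_\epsilon=\operatorname{span}_{\mathbb C}\{v(\epsilon_1\omega_1),\dots,v(\epsilon_m\omega_m)\},\qquad\epsilon\in\{\pm1\}^m .$$

For $\omega\in\Omega_D$, the $2m$ numbers $\pm\omega_j$ are distinct. Any $n$ or fewer of the vectors $v(\pm\omega_j)$ are then linearly independent.

**Lemma 2.** Let Assumption 3 hold with $\omega\in\Omega_D$. If no nonzero polynomial of degree at most $D$ vanishes on $\bigcup_\epsilon\mathcal V_\epsilon$, then $\sigma$ is PE. In particular, $\sigma$ is PE if $m\ge n$.

*Proof.* Dividing $y^{(l)}$ by $\mathrm i^l$ transforms $\xi$ linearly into
$$\tilde\xi(t)=\sum_{j=1}^m\big(c_je^{\mathrm i\omega_jt}v(\omega_j)+\bar c_je^{-\mathrm i\omega_jt}v(-\omega_j)\big),\qquad c_j=\tfrac12a_je^{\mathrm i\varphi_j}\ne0.\tag{3}$$
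Suppose that $\tilde\xi$ has a relation $p$ of degree $d\le D$, and let $P$ be its homogeneous part of degree $d$. Consider the Laurent polynomial
$$F(z)=p\Big(\sum_j\big(c_jz_jv(\omega_j)+\bar c_jz_j^{-1}v(-\omega_j)\big)\Big).$$
Its exponents satisfy $\|k\|_1\le D$, so their frequencies $k^\top\omega$ are distinct. Thus $p(\tilde\xi(t))\equiv0$ implies $F=0$.

Substitute $z_j=(\tau\beta_j)^{\epsilon_j}$ with arbitrary $\beta_j\ne0$, divide by $\tau^d$ and let $\tau\to\infty$. This shows that $P$ vanishes on a dense subset of $\mathcal V_\epsilon$, hence on all of it, for every $\epsilon$. That contradicts the hypothesis, and Lemma 1 gives PE. For $m\ge n$, we have $\mathcal V_\epsilon=\mathbb C^n$. ∎

Let now $1\le m<n$. The next lemma shows that, in suitable coordinates, all $\mathcal V_\epsilon$ arise from one subspace by diagonal scalings. Such scalings preserve the set of monomials that occur in a polynomial.

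**Definition 3.** Let $G(s)=\operatorname{diag}(1-s,\dots,n-s)$ and
$$\mathcal X_0=\Big\{\eta\in\mathbb C^n:\ \sum_{l=1}^nl^i\eta_l=0\text{ for }i=0,\dots,r-1\Big\},$$
$$\mathcal X_j=G(\omega_j)\mathcal X_{j-1}\cup G(-\omega_j)\mathcal X_{j-1},\qquad j\ge1 .$$

**Lemma 3.** If $\omega\in\Omega_D$ and no $|\omega_j|$ lies in $\{1,\dots,n\}$, an invertible linear map carries $\bigcup_\epsilon\mathcal V_\epsilon$ onto $\mathcal X_m$.

*Proof.* Pair $\mathbb C^n$ with the polynomials of degree less than $n$ so that $\langle v(s),f\rangle=f(s)$. The annihilator of $\mathcal V_\epsilon$ is spanned by the polynomials $s^i\prod_j(s-\epsilon_j\omega_j)$ with $0\le i<r$. In the coordinates $x=\sum_{l=1}^n\eta_lv(l)$, this means
$$x\in\mathcal V_\epsilon\iff\prod_jG(\epsilon_j\omega_j)\,\eta\in\mathcal X_0 .$$
The matrix $\prod_jG(\omega_j)G(-\omega_j)$ is invertible and does not depend on $\epsilon$. It maps this subspace onto $\prod_jG(-\epsilon_j\omega_j)\mathcal X_0$, and the union of these images is $\mathcal X_m$. ∎

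**Definition 4.** A finite set of exponents $\mathcal A\subset\mathbb N_0^n$ is *$j$-resolvable* if, for some real $\omega_1,\dots,\omega_j$, no nonzero polynomial with all exponents in $\mathcal A$ vanishes on $\mathcal X_j$.

Parametrize $\mathcal X_0$ by an integer basis. Vanishing on $\mathcal X_j$ then becomes a linear system for the coefficients of the polynomial, and the matrix of this system has entries in $\mathbb Z[\omega_1,\dots,\omega_j]$. Hence, if $\mathcal A$ is $j$-resolvable, the property holds for all frequencies outside the zero set of a nonzero integer polynomial, namely a maximal minor.

**Lemma 4.** Let $\mathcal A\subset\mathbb N_0^n$ be finite.

1. If $\alpha_1,\dots,\alpha_r$ are the same for all $\alpha\in\mathcal A$, then $\mathcal A$ is $0$-resolvable.
2. Let $l\in\{1,\dots,n\}$ and $\vartheta\in\mathbb Z+\frac12$. If $\mathcal A_-=\{\alpha\in\mathcal A:\alpha_l<\vartheta\}$ and $\mathcal A_+=\{\alpha\in\mathcal A:\alpha_l>\vartheta\}$ are $j$-resolvable, then $\mathcal A$ is $(j+1)$-resolvable.

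*Proof.* 1) The polynomials in question have the form $\eta_1^{\alpha_1}\cdots\eta_r^{\alpha_r}\,q(\eta_{r+1},\dots,\eta_n)$. Any $r$ columns of the Vandermonde matrix defining $\mathcal X_0$ are independent, so any $n-r\ge1$ coordinates are free on $\mathcal X_0$. Therefore neither a coordinate nor a nonzero $q$ vanishes identically on $\mathcal X_0$. Since $\mathcal X_0$ is a linear space, their product does not vanish identically either.

2) By the observation after Definition 4, we can fix $\omega_1,\dots,\omega_j$ that work for both $\mathcal A_-$ and $\mathcal A_+$. Set $\omega_{j+1}=l-\tau$ with $\tau>0$. For a coefficient vector $(q_\alpha)_{\alpha\in\mathcal A}$, put $q_\pm(\eta)=\sum_{\alpha\in\mathcal A_\pm}q_\alpha\eta^\alpha$ and
$$p_\tau(\eta)=\sum_{\alpha\in\mathcal A_-}\tau^{\vartheta-\alpha_l}q_\alpha\eta^\alpha+q_+(\eta).$$
Every polynomial with exponents in $\mathcal A$ has this form.

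The $l$-th diagonal entry of $G(l-\tau)$ is $\tau$. Let $B$ be $G(l)$ with its one zero diagonal entry replaced by $1$. As $\tau\to0$, coefficient by coefficient,
$$\tau^{-\vartheta}p_\tau\big(G(\omega_{j+1})\eta\big)\to q_-(B\eta),\qquad p_\tau\big(G(-\omega_{j+1})\eta\big)\to q_+\big(G(-l)\eta\big).\tag{4}$$
Restricting the two left-hand sides to $\mathcal X_j$ defines a linear map of $(q_\alpha)$ into a fixed finite-dimensional space. Its kernel corresponds to those $p_\tau$ that vanish on $\mathcal X_{j+1}$.

The matrices $B$ and $G(-l)$ are diagonal and invertible. The limits in (4) therefore contain exactly the monomials of $q_-$ and of $q_+$, respectively. By the choice of $\omega_1,\dots,\omega_j$, the limiting map is injective. Hence the map is injective for small $\tau>0$. ∎

By Lemma 4, each frequency pays for one threshold question about an unknown exponent $\alpha$. It remains to identify $\alpha_1,\dots,\alpha_r$ with few questions.

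**Proposition 2** (Almost All Frequencies). Let $1\le m<n$, and suppose that
$$r(b+2)+\big\lfloor D/2^b\big\rfloor\le n+1\tag{5}$$
for some integer $b\ge0$. Then there is a nonzero $R\in\mathbb Z[\omega_1,\dots,\omega_m]$, depending only on $n,m,D$, with the following property. Under Assumption 3, $\sigma$ is PE whenever $R(\omega)\ne0$, for all nonzero amplitudes and all phases.

*Proof.* Let $\mathcal A=\{\alpha\in\mathbb N_0^n:\|\alpha\|_1\le D\}$ and $Q=\lfloor D/2^b\rfloor$. Every $\alpha\in\mathcal A$ satisfies $\sum_{l\le r}\lfloor\alpha_l/2^b\rfloor\le Q$.

Starting with $l=1$, ask whether $\alpha_l\ge2^b$, whether $\alpha_l\ge2\cdot2^b$, and so on. Move to the next $l$ after a negative answer. Stop as soon as there have been $Q$ positive or $r$ negative answers in total. This takes at most $Q+r-1$ questions and determines $\lfloor\alpha_l/2^b\rfloor$ for all $l\le r$.

Next, determine each of the $r$ remainders by $b$ bisection questions. By (5), the total number of questions is at most
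$$Q+r-1+rb\le n-r=m .$$

Pad the resulting decision tree to depth $m$ with redundant questions. Its leaves are $0$-resolvable by Lemma 4.1, so $\mathcal A$ is $m$-resolvable by Lemma 4.2. Let $R$ be the product of a corresponding nonzero maximal minor, the linear forms $k^\top\omega$ in the definition of $\Omega_D$, and the factors $\omega_j^2-l^2$ for $j\le m$ and $l\le n$. If $R(\omega)\neq0$, Lemmas 2 and 3 give PE. ∎

The exceptional set in Proposition 2 is a null set, but it is not explicit. The next result needs only the linear exclusions that define $\Omega_D$, which are of the same kind as those in [4].

**Proposition 3** (All Nonresonant Frequencies). Let Assumption 3 hold with $1\le m<n$ and any $\omega\in\Omega_D$. Then $\sigma$ is PE if
$$D<\Big(\frac r{en}\Big)^2\,2^{m/r}.\tag{6}$$
For $r=1$, $\sigma$ is PE if and only if $D<2^{n-1}$.

*Proof.* See Appendix A. ∎

For small degrees, condition (5) with $b=0$ cannot be improved.

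**Lemma 5.** Let Assumption 3 hold with $3D\le n+4$ and $2m\le n+D-2$. Then $\sigma$ is not PE.

*Proof.* See Appendix B. ∎

We can now state the main result.

**Theorem 1.** Let $n,D\ge1$ and $L=\log_2(2+2D/n)$. Then
$$n-\Big\lfloor\frac nL\Big\rfloor\ \le\ m_{\rm f}(n,D)\ \le\ m_{\rm s}(n,D)\ \le\ n-\Big\lfloor\frac n{L+\log_2L+7}\Big\rfloor.\tag{7}$$
In particular, as $D/n\to\infty$ and uniformly in $n$, both numbers equal
$$n-(1+o(1))\,\frac n{\log_2(D/n)}+O(1).\tag{8}$$
Moreover, each of them equals $n$ if and only if $D\ge2^{n-1}$. If $3D\le n+4$, then $m_{\rm s}(n,D)=\lceil(n+D-1)/2\rceil$.

*Proof.* The lower bound in (7) is the first inequality in (2).

For the upper bound, let $K=L+\log_2L+3$ and $r=\lfloor n/(K+4)\rfloor<n$. If $r=0$, Lemma 2 applies. Otherwise take $b=\lceil L+\log_2L\rceil$, so that $b+2\le K$ and $2^b\ge2LD/n$. Since $L\ge1$, we have $K+4\le8L$. Therefore
$$r(b+2)+\frac D{2^b}\le\frac{nK}{K+4}+\frac n{2L}\le\frac{nK}{K+4}+\frac{4n}{K+4}=n,$$
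and Proposition 2 applies. Formula (8) follows from (7).

If $D\ge2^{n-1}$, the second inequality in (2) excludes every $m<n$. If $D<2^{n-1}$, then (5) holds with $r=1$ and $b=n-1$.

Finally, (5) with $b=0$ reads $2m\ge n+D-1$. Proposition 2 and Lemmas 2 and 5 then give the last statement. ∎

**Remark 1.** The two bounds in (7) differ by at most one if $L^2\ge n(\log_2L+7)$. When $D$ is comparable to $n$, they determine the saving only up to a constant factor.

**Remark 2.** The result can also be read as a limit on the degree. With $n-r$ sinusoids and $1\le r\le n/3$,
$$\text{every }D\le\tfrac r8\,2^{n/r}\text{ is attainable, and no }D\ge\tfrac n2\,2^{n/r}\text{ is.}$$
The second claim follows from (2). For the first, write $n/r=b+3+f$ with an integer $b\ge0$ and $0\le f<1$. Then $D/2^b\le r2^f\le r(1+f)$, which gives (5).

**Remark 3.** Condition (6) holds if $n/r-2\log_2(n/r)\ge\log_2D+4$. As $D\to\infty$, a saving of $\lfloor(1-o(1))\,n/\log_2D\rfloor$ is thus attained by *every* $\omega\in\Omega_D$. This matches (8) when $\log D/\log n\to\infty$.

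## IV. Excitation Procedure for ADP

As in [4, Section IV], we prescribe the trajectory of a flat output [14] and compute the input by inversion.

**Assumption 4.** The plant has a scalar flat output, and its state is a polynomial function $\Psi$ of this output and its first $n-1$ derivatives. The map $\Psi$ has a polynomial inverse, and both have degree at most $\kappa$. The input computed from the reference $y$ of Assumption 3 yields a continuously differentiable state for which $x-\Psi(\xi)$ and its time derivative tend to zero.

**Lemma 6.** Under Assumptions 1 and 4, $\sigma$ is PE if $\xi$ has no relation of degree at most $\kappa D$. Conversely, if $\sigma$ is PE, then $\xi$ has no relation of degree at most $D/\kappa$.

*Proof.* The reference state $\hat x=\Psi(\xi)$ is a finite sum of sinusoids and a constant, so Lemma 1 applies to $\hat\sigma=\frac{\mathrm d}{\mathrm dt}\phi(\hat x)$. The difference $\sigma-\hat\sigma$ is bounded and tends to zero. Hence the averages of $\sigma\sigma^\top$ and $\hat\sigma\hat\sigma^\top$ over $[t,t+T]$ have the same limit as $T\to\infty$, uniformly in $t\ge0$. Each signal is PE exactly when this limit is positive definite.

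A relation $p$ of $\hat x$ gives the relation $p\circ\Psi$ of $\xi$. A relation $q$ of $\xi$ gives the relation $q\circ\Psi^{-1}$ of $\hat x$. Both operations multiply the degree by at most $\kappa$. ∎

For bounded $\kappa$, formula (8) therefore also gives the number of sinusoids needed in the flat output. To design an excitation, choose $r$ and $b$ from (5) with $\kappa D$ in place of $D$. Then draw $n-r$ frequencies independently and uniformly from any admissible band, and choose any nonzero amplitudes. PE holds with probability one.

Algebraically independent frequencies always work, because $R$ has integer coefficients. By the Lindemann–Weierstrass theorem, an example is $\omega_j=e^{\sqrt{p_j}}$ with distinct primes $p_j$.

**Remark 4.** A controllable single-input linear system with a Hurwitz state matrix satisfies Assumption 4 with $\kappa=1$ for every initial state. Its input is $u=\chi(\mathrm d/\mathrm dt)\,y$, where $\chi$ is the characteristic polynomial. Since $\chi(\mathrm i\omega_j)\neq0$, Propositions 2 and 3 apply directly to multisine inputs with nonzero amplitudes. The design then requires only the order of the plant.

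**Remark 5.** Subvectors of PE signals are PE. The sufficient conditions thus cover all players of a differential game at once, if their bases consist of distinct monomials of degrees $1,\dots,D$.

Formula (8) also holds for the common basis of all monomials of even degree between $2$ and $D$. Indeed, a real relation $p$ of degree at most $D/2-1$ gives the relation $x_1^2\,p(x)p(-x)$, which lies in the span of that basis.

## V. Numerical Example

The following values are evaluations of the proved bounds and do not come from simulations.

For $n=4$ and $D=7$, any three frequencies in $\Omega_7$ excite all $329$ monomials through a single input, by Proposition 3. For $D=8$, no state with three frequencies does so, even if its four components are designed independently.

For $n=8$ and $D=7$, condition (5) holds with $r=b=2$, so six sinusoids excite all $6434$ monomials. By Lemma 5, five sinusoids in a single input already fail for $D=4$. Hence $m_{\rm s}(8,D)=6$ for $4\le D\le7$.

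The table shows how the bounds approach each other for $n=100$. These degrees are far beyond practical basis sizes and only illustrate the limit.

| $D$ | Lower bound on $m$ from (2) | Upper bound on $m$ from (5) | $b$ |
|---|---|---|---|
| $10^3$ | 78 | 90 | 6 |
| $10^6$ | 94 | 96 | 20 |
| $10^9$ | 96 | 97 | 30 |
| $10^{12}$ | 98 | 98 | 40 |

## VI. Conclusion

For the complete monomial basis of degree $D\gg n$, a multisine state can save asymptotically $n/\log_2(D/n)$ of the usual $n$ frequencies, and no more. The saving is attained through a single input, for almost all frequencies and all nonzero amplitudes. It ends exactly at $D=2^{n-1}$. The term $\log_2L$ in (7) remains as a gap between the bounds, and we have not estimated the degree of PE of these signals.

## Appendix A: Proof of Proposition 3

Suppose that a nonzero polynomial $P$ of degree at most $D$ vanishes on every $\mathcal V_\epsilon$. We show that, for every $c\ge1$,
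$$2^m\le\binom{n-1}{m}\Big(1+\frac1c\Big)^mc^{\,r-1}D^r.\tag{9}$$

For an algebraic set $\mathcal Z\subseteq\mathbb C^n$, define
$$\Phi(\mathcal Z)=\sum_{\mathcal Y}\deg\mathcal Y\,(cD)^{\dim\mathcal Y-m},$$
where the sum runs over the irreducible components of $\mathcal Z$. This function is subadditive under finite unions. If $\mathcal Z$ is defined by polynomials of degree at most $D$, and $\mathcal Y\not\subseteq\mathcal Z$ is irreducible, then
$$\Phi(\mathcal Y\cap\mathcal Z)\le\Phi(\mathcal Y)/c.\tag{10}$$
To see this, cut $\mathcal Y$ by one defining polynomial that does not vanish on it. By (B1), the resulting components $\mathcal Y'$ satisfy $\sum\Phi(\mathcal Y')\le\Phi(\mathcal Y)/c$. Induction on the dimension gives $\Phi(\mathcal Y'\cap\mathcal Z)\le\Phi(\mathcal Y')$, and (10) follows.

We now select one vector from each pair $\{v(\omega_j),v(-\omega_j)\}$, in an order to be determined. Let $\mathcal U_s$ be the span of the first $s$ selected vectors, and set
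$$\mathcal Z_s=\{x\in\mathbb C^n:\ P(x+u)=0\text{ for all }u\in\mathcal U_s\}.$$
These sets are decreasing and are defined by polynomials of degree at most $D$. Also, $\Phi(\mathcal Z_0)\le D(cD)^{r-1}$.

Let $s<m$ and let $\mathcal Y$ be a component of $\mathcal Z_s$. The set
$$\mathcal T(\mathcal Y)=\{w:\ \mathcal Y+\mathbb Cw=\mathcal Y\}$$
is a linear subspace, and it is proper because $\mathcal Y\neq\mathbb C^n$. The closure of $\mathcal Y+\mathbb Cw$ is irreducible and contains $\mathcal Y$. Therefore
$$\mathcal Y+\mathbb Cw\subseteq\mathcal Z_s\iff w\in\mathcal T(\mathcal Y).\tag{11}$$
In particular, $\mathcal T(\mathcal Y)$ contains the $s$ selected vectors.

A proper subspace contains at most $n-1$ of the vectors $v(\pm\omega_j)$. Among the $2(m-s)$ vectors of the unused pairs, the fraction lying in $\mathcal T(\mathcal Y)$ is thus at most
$$\pi_s=\frac{n-1-s}{2(m-s)},\qquad\text{where }\pi_s\ge\tfrac12 .$$

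Suppose that $w$ is selected next. By (11), $\mathcal Y\subseteq\mathcal Z_{s+1}$ holds exactly when $w\in\mathcal T(\mathcal Y)$. In the other case, (10) applies. The average of $\Phi(\mathcal Y\cap\mathcal Z_{s+1})$ over the $2(m-s)$ choices of $w$ is therefore at most
$$\Big(\pi_s+\frac{1-\pi_s}{c}\Big)\Phi(\mathcal Y)\le\pi_s\Big(1+\frac1c\Big)\Phi(\mathcal Y).$$
Summing over $\mathcal Y$ shows that some choice gives $\Phi(\mathcal Z_{s+1})\le\pi_s(1+1/c)\,\Phi(\mathcal Z_s)$. We make that choice.

After $m$ steps, $\mathcal U_m$ is one of the $\mathcal V_\epsilon$, so $\mathcal U_m\subseteq\mathcal Z_m$. Since $\dim\mathcal U_m=m$, we have $\Phi(\mathcal Z_m)\ge1$. Together with $\prod_{s<m}\pi_s=2^{-m}\binom{n-1}{m}$, this proves (9).

Take $c=n/r$, and use $\binom{n-1}{m}\le\binom nr\le(en/r)^r$ and $(1+r/n)^m\le e^r$. Then (9) gives $2^m\le(en/r)^{2r}D^r$, which contradicts (6). For $r=1$, letting $c\to\infty$ in (9) gives $2^{n-1}\le D$. Lemma 2 now yields both sufficiency claims. Necessity for $r=1$ follows from (2). ∎

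## Appendix B: Proof of Lemma 5

Merging sinusoids with equal $|\omega_j|$ and removing a constant from $y$ does not increase $m$ or affect the existence of a relation. We may therefore assume that the $\omega_j$ are positive and distinct.

Let $k=2m-n\le D-2$. Write (3) as $\tilde\xi=W\zeta(t)$, where $W$ has the $2m$ columns $v(\pm\omega_j)$ and $\zeta$ has the entries $\zeta_j^\pm$. Each product $\zeta_j^+\zeta_j^-$ is constant in time. If $k<0$, there is a linear relation. Let $k\ge0$. Then $n\ge3D-4\ge3k+2$, which gives $m-k\ge k+1$.

With $\psi(s)=\prod_j(s^2-\omega_j^2)$, the kernel of the Vandermonde matrix $W$ consists of the vectors
$$\zeta_j^\pm=q(\pm\omega_j)/\psi'(\pm\omega_j),\qquad\deg q<k .$$
The product $q(s)q(-s)$ is a polynomial of degree less than $k$ in $s^2$. Hence the restrictions of the $m$ forms $\zeta_j^+\zeta_j^-$ to $\ker W$ span at most $k$ dimensions. There are thus $k+1$ linearly independent combinations $J_0,\dots,J_k$ of these forms that vanish on $\ker W$.

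Complete $x=W\zeta$ to linear coordinates $(x,z)$ with $z\in\mathbb C^k$. Then $J_i=A_i(x)^\top z+B_i(x)$, where $A_i$ is linear and $B_i$ is a quadratic form. Cramer's rule gives forms $\Delta_i(x)$ of a common degree $\rho\le k$, not all zero, with $\sum_i\Delta_iA_i=0$. Hence $P=\sum_i\Delta_iJ_i$ depends on $x$ only.

Let $\gamma_i$ be the constant value of $J_i$ along $\zeta(t)$. Then $P-\sum_i\gamma_i\Delta_i$ vanishes on $\tilde\xi$. It is a relation of degree $\rho+2\le D$, provided that $P\ne0$.

To show this, write $P=\sum_jF_j(x)\,\zeta_j^+\zeta_j^-$ with forms $F_j$ of degree $\rho$. By the independence of the $J_i$, some $F_j$ is nonzero. If $P=0$, setting $\zeta_i^{-\epsilon_i}=0$ for all $i\ne j$ shows that this $F_j$ vanishes on every $\mathcal V_\epsilon$.

Differentiate $F_j$ successively along $\rho$ of the vectors $v(\pm\omega_i)$, allowing repetitions but never using both signs for one index. At each step at least $2m-k=n$ vectors are admissible, and they span $\mathbb C^n$. The derivative can thus be kept nonzero, and it ends as a nonzero constant. But all chosen directions lie in one $\mathcal V_\epsilon$, on which this derivative must vanish. This contradiction shows that $P\ne0$, and Lemma 1 completes the proof. ∎

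## References

[1] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Dover, 2005.

[2] K. G. Vamvoudakis and F. L. Lewis, "Online actor–critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

[3] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, vol. 22, 1986.

[4] P. Karg, F. Köpf, C. A. Braun and S. Hohmann, "Excitation for adaptive optimal control of nonlinear systems in differential games," arXiv:2105.02260, 2021.

[5] J.-S. Lin and I. Kanellakopoulos, "Nonlinearities enhance parameter convergence in strict feedback systems," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[6] S. Boyd, Y. S. Tang and L. O. Chua, "Measuring Volterra kernels," *IEEE Trans. Circuits Syst.*, vol. 30, 1983.

[7] R. D. Nowak and B. D. Van Veen, "Random and pseudorandom inputs for Volterra filter identification," *IEEE Trans. Signal Process.*, vol. 42, 1994.

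[8] L. Bos, S. De Marchi and M. Vianello, "Trivariate polynomial approximation on Lissajous curves," arXiv:1502.04114, 2015.

[9] F. M. Mascarin and S. Telen, "Lissajous varieties," arXiv:2509.06844, 2025.

[10] M. Dumnicki, "Cutting diagram method for systems of plane curves with base points," *Ann. Polon. Math.*, vol. 90, 2007.

[11] S. W. Golomb, "Run-length encodings," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[12] D. W. Masser and G. Wüstholz, "Zero estimates on group varieties I," *Invent. Math.*, vol. 64, 1981.

[13] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, 1983.

[14] M. Fliess, J. Lévine, P. Martin and P. Rouchon, "Flatness and defect of non-linear systems: Introductory theory and examples," *Int. J. Control*, vol. 61, 1995.
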